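# How Much Can a Mid-Treatment Scan Improve Spatially Robust Radiotherapy Plans?

Claude

*Autonomous unpublished manuscript*

## Abstract

Spatially bound uncertainty sets protect a radiotherapy plan against unknown tumor radiosensitivity while requiring nearby voxels to behave alike. Goldberg, Langer and Shtern solved the resulting static problem and proposed extending it with a mid-treatment scan. We determine how far such a scan can improve the worst-case guarantee. For every spatially bound set of positive radiosensitivities we give an explicit factor $\rho$. Once the homogeneity limit is relaxed by $\rho$, a static plan matches the worst-case dose of every adaptive policy, and no smaller factor suffices for all influence matrices.

We then study a two-stage model with an exact scan after a share $\lambda$ of the treatment, organ limits in each stage, and homogeneity imposed on the cumulative dose. Assume a uniform initial image, a spatial bound that grows with distance and then levels off, and a homogeneity limit that admits a uniform dose. Unless P = NP, no polynomial-time algorithm that relaxes homogeneity by less than the largest $\rho$ of this class can guarantee more than $1-\lambda$ times the optimal dose. That ratio is already obtained by delivering nothing before the scan. When an attainable dose is prescribed in advance, we find the exact dose–homogeneity tradeoff achievable in polynomial time.

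## 1 Introduction

A course of radiotherapy takes several weeks, and its plan is computed from images acquired before it starts. The planner chooses beamlet intensities that deliver a high and homogeneous dose to the target while sparing the organs at risk (OARs). The effect of the dose on a target voxel depends on its radiosensitivity, which an initial image determines only roughly. It is therefore natural to scan the patient again and revise the rest of the plan.

Goldberg et al. (2024) model this uncertainty by a *spatially bound* set, which intersects a box with distance-dependent bounds on the differences between voxels. They maximize the worst-case minimum adjusted dose subject to robust homogeneity constraints, and they reformulate this static problem as a linear program (LP). Their conclusions propose a two-stage extension with a second scan. Goldberg et al. (2025) generalize the set to arbitrary graphs and develop further reformulations and algorithms for robust constraints over it.

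Adaptation to biological information has been studied under other uncertainty models. Nohadani and Roy (2017) and Roy et al. (2022) consider uncertainty that grows between scans, and ten Eikelder et al. (2022) adapt the treatment length to a biomarker. In general, adjustable robust linear optimization is NP-hard, although static solutions are optimal when the uncertainty is constraint-wise (Ben-Tal et al., 2004; see also Marandi and den Hertog, 2018). Poss et al. (2026) give a recent account of the complexity of robust problems.

The closest works to ours bound the loss incurred by a static solution. Bertsimas et al. (2015) and Awasthi et al. (2019) do so for uncertain packing constraints, and the latter also prove logarithmic hardness of approximation. Bertsimas et al. (2023) obtain bounds by comparing a coupled uncertainty set with a constraint-wise one. Our upper bound uses a comparison of the same kind. However, a homogeneity constraint is two-sided and couples every pair of voxels, and we show that the loss in dose can be arbitrarily large. The meaningful measure is the loss in homogeneity. We are not aware of earlier bounds on it, or of approximation thresholds for the two-stage problem.

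Our contribution is to determine both what adaptivity can gain and what efficient algorithms can secure. Section 2 states the model. Section 3 computes the exact homogeneity factor $\rho$ for each uncertainty set. Section 4 treats uniform initial images under Assumption 4, with $\bar\rho$ denoting the largest value of $\rho$ in that class. Suppose that an algorithm may lose a factor $\eta\le1$ in dose and a factor $\kappa\ge1$ in homogeneity. If P ≠ NP, a polynomial-time algorithm exists exactly in the following cases.

| Benchmark | Achievable pairs $(\eta,\kappa)$ |
|---|---|
| The optimal two-stage dose (Theorem 9) | $\kappa\ge\bar\rho$ or $\eta\le1-\lambda$ |
| A given dose, promised to be attainable (Theorem 10) | $\eta(\bar\rho-\kappa)\le(1-\lambda)(\bar\rho-1)$ |

In particular, among efficient algorithms that match the optimal two-stage dose, the static model has the best possible homogeneity guarantee. Both lower bounds use solid cubic targets and general nonnegative influence matrices. For $\eta=1$, $\lambda\le1/2$ and homogeneity limits up to $4/3$, the second also holds for three orthogonal beams with a 0/1 influence matrix and a disconnected target.

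## 2 Modeling Adaptive Spatially Robust Planning

### 2.1 Plans and the Uncertainty Set

Let $T\subset\mathbb Z^3$ be a finite set of at least two target voxels, and let $H$ be a disjoint set of OAR voxels. Given a nonnegative influence matrix $D$, the intensities $x\in\mathbb R^n_+$ deliver the dose $d_v(x)=(Dx)_v$ to voxel $v$. The admissible plans are

$$X=\{x\in\mathbb R^n_+:\ d_v(x)\le\bar d_v\ \text{ for all } v\in H\}.$$

For an initial image $\hat\phi$ and a radius $\delta$, the spatially bound set is

$$\mathcal U=\{\phi\in[0,1]^T:\ |\phi_v-\hat\phi_v|\le\delta,\ \ |\phi_u-\phi_v|\le\gamma_{uv}\ \text{ for all }u,v\in T\},$$

where $\gamma_{uv}=\Gamma(\|u-v\|_2)$. Write $\underline\phi_v$ and $\bar\phi_v$ for the minimum and maximum of $\phi_v$ over $\mathcal U$.

**Assumption 1.** The function $\Gamma:\mathbb R_+\to[0,1]$ is nondecreasing, subadditive, and zero only at zero. The set $\mathcal U$ is nonempty, $\underline\phi>0$, and $X$ is bounded.

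Under this assumption, which holds throughout, $\gamma$ is a metric. The set $\mathcal U$ is closed under coordinatewise minima and maxima, so it contains $\underline\phi$ and $\bar\phi$ (see also Goldberg et al., 2025, Lemma 11).

The *adjusted dose* of $v\in T$ is $\phi_vd_v(x)$. For $t\ge0$ and $\mu\ge1$, we say that $x$ *meets* $(t,\mu)$ under $\phi$ if

$$\min_{v\in T}\phi_vd_v(x)\ge t\qquad\text{and}\qquad\max_{v\in T}\phi_vd_v(x)\le\mu\min_{v\in T}\phi_vd_v(x).$$

Such a plan can be scaled down so that all its adjusted doses lie in $[t,\mu t]$.

### 2.2 The Two-Stage Model

A plan $x^1\in X$ is used for a share $\lambda\in[0,1]$ of the treatment. A scan then reveals $\phi$, and a plan $x^2\in X$ is chosen for the remainder. The *cumulative plan* is $\lambda x^1+(1-\lambda)x^2$.

We say that $x^1$ *secures* $(t,\mu)$ if, for every $\phi\in\mathcal U$, some $x^2\in X$ makes the cumulative plan meet $(t,\mu)$ under $\phi$. Let $Z_\lambda(\mu)$ be the largest $t$ for which $(t,\mu)$ can be secured. The maximum exists by compactness. Choosing $x^2$ after the scan is an LP, so the computational problem is the choice of $x^1$.

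The value $Z_1(\mu)$ is that of the static model of Goldberg et al. (2024). The value $Z_0(\mu)$ is the worst-case dose of a planner who knows $\phi$ from the outset. A static plan can be used in both stages, and every cumulative plan lies in $X$. Hence

$$Z_1(\mu)\le Z_\lambda(\mu)\le Z_0(\mu).\tag{1}$$

The outer bounds in (1) also apply to treatments with many scans, in which adjusted doses add up over time and $\phi$ may either drift within $\mathcal U$ or stay fixed. Indeed, a static plan sees only the time average of $\phi$, which lies in $\mathcal U$. Conversely, the adversary can keep $\phi$ fixed, so no policy guarantees more than $Z_0(\mu)$.

## 3 The Exact Value of Adaptivity

We begin with boxes. The following elementary lemma resembles the constraint-wise result of Ben-Tal et al. (2004), except that each $\phi_v$ enters both a lower and an upper bound.

**Lemma 2.** Let $\ell,h\in\mathbb R^T$ satisfy $0<\ell\le h\le\mu\ell$. Suppose that for each $\phi$ with $\ell\le\phi\le h$, some plan in $X$ meets $(t,\mu)$ under $\phi$. Then a single $x\in X$ satisfies $t/\ell_v\le d_v(x)\le\mu t/h_v$ for all $v\in T$.

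*Proof.* At each voxel, select the lower inequality, the upper inequality, or both. We show that the selected system has a solution in $X$, by induction on the number of voxels at which both are selected.

If there are none, put $\phi_v=\ell_v$ where the lower inequality is selected and $\phi_v=h_v$ elsewhere. A plan with adjusted doses in $[t,\mu t]$ under this $\phi$ solves the system.

Otherwise, suppose that both are selected at $v$. By induction there are two solutions of the inequalities at the other voxels, one with $d_v\ge t/\ell_v$ and one with $d_v\le\mu t/h_v$. Since $t/\ell_v\le\mu t/h_v$, some point of the segment between them satisfies both inequalities at $v$. ∎

To apply the lemma, we inscribe a box in $\mathcal U$. Define

$$\psi_{uv}=\min\{\bar\phi_v,\ \underline\phi_u+\gamma_{uv}\},\qquad h_v=\min\Big\{\mu\underline\phi_v,\ \min_{u\ne v}\psi_{uv}\Big\},\qquad\rho=\max_{u\ne v}\frac{\psi_{uv}}{h_v}.\tag{2}$$

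The numbers $\psi_{uv}$ already occur as coefficients in the reformulation of Goldberg et al. (2024). For fixed $u$, the vector $\psi^u=(\psi_{uv})_{v\in T}$ is the minimum of two vectors that obey the difference bounds, and it lies between $\underline\phi$ and $\bar\phi$. Thus $\psi^u\in\mathcal U$, and its $u$th coordinate is $\underline\phi_u$. Consider the LP

$$\max\{t:\ x\in X,\ \ \underline\phi_vd_v(x)\ge t\ \text{ and }\ h_vd_v(x)\le\mu t\ \text{ for all }v\in T\},\tag{3}$$

which has only $2|T|$ target constraints.

**Theorem 3.** Let $\mu\ge1$, and let $\rho$ be given by (2).

(i) If $(x,t)$ is optimal for (3), then $t\ge Z_0(\mu)$ and $x$ meets $(t,\rho\mu)$ under every $\phi\in\mathcal U$. In particular, $Z_0(\mu)\le Z_1(\rho\mu)$.

(ii) Fix any $\mathcal U$ with $\rho>1$ and any $\lambda\le\min_v\underline\phi_v/\bar\phi_v$. There are an influence matrix and OAR bounds for which $Z_\lambda(\mu)\ge1$, while $Z_1(\mu')<1$ for all $1\le\mu'<\rho\mu$.

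*Proof.* *Part (i):* We have $\underline\phi\le h\le\bar\phi$. If $\underline\phi\le\phi\le h$, then $\phi_v-\phi_u\le h_v-\underline\phi_u\le\gamma_{uv}$ for $u\ne v$. The box $[\underline\phi,h]$ therefore lies in $\mathcal U$, and Lemma 2 gives $t\ge Z_0(\mu)$.

Now let $\phi\in\mathcal U$. All adjusted doses of $x$ are at least $t$. For $u\ne v$,

$$\frac{\phi_v}{\phi_u}\le\min\Big\{\frac{\bar\phi_v}{\phi_u},\ 1+\frac{\gamma_{uv}}{\phi_u}\Big\}\le\frac{\psi_{uv}}{\underline\phi_u}.\tag{4}$$

Consequently,

$$\phi_vd_v(x)\le\frac{\psi_{uv}\phi_u}{\underline\phi_u}\cdot\frac{\mu t}{h_v}\le\rho\mu\,\phi_ud_u(x).$$

*Part (ii):* Choose $u\ne v$ with $\psi_{uv}=\rho h_v$. Since $\rho>1$, we have $\underline\phi_v<\bar\phi_v$, and so $\lambda<1$. Moreover, either $h_v=\mu\underline\phi_v$, or $h_v=\psi_{wv}$ for some $w\notin\{u,v\}$. Give each $i\in T$ a beamlet that delivers $1/\underline\phi_i$ to $i$, and an OAR voxel that imposes $x_i\le1$.

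Suppose first that $h_v=\mu\underline\phi_v$. Starting from $x^1_i=1$, the planner can reach the cumulative intensity $\underline\phi_i/\phi_i\in[\lambda,1]$, which makes every adjusted dose equal to 1. A static plan with guaranteed dose 1 must have $x_i=1$ for all $i$. Under $\psi^u$, its adjusted doses at $u$ and $v$ are $1$ and $\psi_{uv}/\underline\phi_v=\rho\mu$.

Suppose instead that $h_v=\psi_{wv}$. Let beamlet $w$ also deliver $\mu/h_v$ to $v$, and raise the bound on $x_v$ to $1/(1-\lambda)$. Treat every beamlet other than $v$ as before, and set $x^1_v=0$. By (4), beamlet $w$ gives $v$ the adjusted dose

$$\phi_v\cdot\frac{\mu}{h_v}\cdot\frac{\underline\phi_w}{\phi_w}\le\mu.$$

If this is below 1, beamlet $v$ raises it to 1 in the second stage. Thus $Z_\lambda(\mu)\ge1$. A static plan with guaranteed dose 1 has $x_u=x_w=1$. Under $\psi^u$, its adjusted dose is 1 at $u$ and at least $\psi_{uv}\mu/h_v=\rho\mu$ at $v$. ∎

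Box uncertainty is the case $\gamma_{uv}=1$ for $u\ne v$. There, $\rho=1$ whenever $\mu\ge\max_v\bar\phi_v/\underline\phi_v$. All the values in (1) then coincide, and LP (3) solves the two-stage problem. The next section shows that distance-dependent bounds change this situation completely.

## 4 Limits of Polynomial-Time Planning

### 4.1 Uniform Images and an Achievable Tradeoff

Suppose that $\hat\phi$ is constant, so that every $\phi_v$ ranges over the same interval $[a,b]$. Define

$$g=\min\{\Gamma(1),\,b-a\},\qquad G=\min\{\sup\Gamma,\,b-a\},\qquad\bar\rho=\frac{a+G}{a+g}.$$

Adjacent voxels differ in radiosensitivity by at most $g$, and arbitrary voxels by at most $G$. For $\mu\ge1+g/a$ we have $h_v\ge a+g$ and $\rho\le\bar\rho$. Theorem 3(i) and its proof then remain valid with $a+g$ in place of $h_v$ and $\bar\rho$ in place of $\rho$.

For illustration, the curve fitted by Goldberg et al. (2024), with offset $0.04$ and made monotone by taking its running maximum, has $\Gamma(1)\approx0.068$ and $\sup\Gamma\approx0.085$. For a hypothetical image $\hat\phi\equiv0.9$ with $\delta=0.08$, this gives $\bar\rho<1.02$. In that example, raising $\mu$ by two percent is worth at least as much in the worst case as any amount of imaging.

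**Assumption 4.** The image is uniform, and $a,b,\Gamma,\mu,\lambda$ are fixed. We have $0<\lambda<1$, $g<G$, $\mu\ge1+G/a$, and $\Gamma(R)\ge G$ for some integer $R$. The numbers $a,g,G,\mu,\lambda$ are rational.

The condition on $\mu$ says that a uniform physical dose is robustly homogeneous on every target. An input consists of $T$, a rational influence matrix, and rational OAR bounds. From now on we measure radiosensitivity in units of $a$, so that

$$a=1,\qquad\bar\rho=\frac{1+G}{1+g},\qquad\mu\ge1+G.$$

**Proposition 5.** Suppose that Assumption 4 holds. Let $t\le Z_0(\mu)$ and $\eta\in[1-\lambda,1]$ be given, and put $\kappa=\bar\rho-(1-\lambda)(\bar\rho-1)/\eta$. Solving one LP yields a first-stage plan that secures $(\eta t,\kappa\mu)$. For $\eta=1-\lambda$, we have $\kappa=1$ and the plan is $x^1=0$.

*Proof.* By Lemma 2, there is $x^B\in X$ with $t\le d_v(x^B)\le\mu t/(1+g)$ for all $v\in T$, and an LP finds it. Let $\omega=1-(1-\lambda)/\eta$, so that $\kappa=1+\omega(\bar\rho-1)$ and $0\le\eta\omega\le\lambda$. Set $x^1=(\eta\omega/\lambda)x^B\in X$.

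After the scan, choose $x^2\in X$ with adjusted doses in $[t,\mu t]$. The cumulative plan is $\eta(\omega x^B+(1-\omega)x^2)$. With $m=\min_v\phi_v\ge1$,

$$mt\le\phi_vd_v(x^B)\le\mu t\,\frac{m+G}{1+g}\le\mu t(\bar\rho+m-1).$$

The cumulative adjusted doses thus lie between $\eta t(1+\omega(m-1))$ and $\mu\eta t(\kappa+\omega(m-1))$. Since $\kappa\ge1$, the second quantity is at most $\kappa\mu$ times the first. ∎

### 4.2 Constructing Hard Instances

The source of hardness is a standard consequence of the hardness of Label Cover, obtained by Hadamard encoding and Fourier decoding in the manner of Håstad (2001). A proof is included in Appendix A.1.

**Lemma 6.** Fix a rational $\varepsilon\in(0,1)$. From a Boolean formula $F$ one can compute in polynomial time a set $I$ of *sites*, a family $\mathcal E$ of subsets of $I$ called *tests*, and, for each test $e$, a collection of *flagged* patterns in $\{\pm1\}^e$. All tests have the same size, bounded in terms of $\varepsilon$, and all sites lie in the same number $r\ge1$ of tests. Furthermore:

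(i) If $F$ is unsatisfiable, then for every $\sigma\in\{\pm1\}^I$, the restriction $\sigma|_e$ is flagged for at most $\varepsilon|\mathcal E|$ tests.

(ii) If $F$ is satisfiable, there is $\sigma^*\in\{\pm1\}^I$ such that every test $e$ has $\sum_{i\in e}\sigma_i^*=0$, and $\sum_{i\in e}\sigma_i^*\xi_i\le\varepsilon|e|$ for each unflagged pattern $\xi$ of $e$.

We turn this structure into a *block* of a planning instance. Put

$$\nu=\frac{\mu}{1+g},\qquad\Delta=1-\frac1{\bar\rho},\qquad z(+1)=1,\qquad z(-1)=\frac1{\bar\rho}.$$

Each site $i$ becomes a pair of adjacent target voxels, a *cold* voxel $u_i$ and a *hot* voxel $v_i$. The block has two kinds of beamlets.

- For each test $e$ and each $\xi\in\{\pm1\}^e$, a *pattern beamlet* has intensity $y_{e\xi}$. Per unit of intensity, it delivers $z(\xi_i)/r$ to $u_i$ and $\nu z(\xi_i)/r$ to $v_i$, for every $i\in e$.
- One *reserve beamlet* delivers, per unit of intensity, $1$ to every cold voxel of the block and $\nu/\bar\rho=\mu/(1+G)$ to every hot voxel of the block.

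Two OAR voxels impose

$$\sum_{e,\xi}y_{e\xi}\le\frac{|\mathcal E|}{1-\lambda},\qquad\sum_{e}\ \sum_{\xi\text{ flagged}}y_{e\xi}\le\frac{\varepsilon|\mathcal E|}{1-\lambda}.\tag{5}$$

Given formulas $F_1,\dots,F_k$, build one block for each. Denote the reserve intensities by $s_1,\dots,s_k$, and add an OAR voxel that imposes $\sum_js_j\le1$. Place all pairs in a cube $T$ of polynomial size, with distinct pairs at distance at least $R$. A *background beamlet* of intensity $x_0$ delivers the dose $x_0$ to all remaining voxels of $T$, and a final OAR voxel imposes $x_0\le1$. For this target, $\rho=\bar\rho$.

The construction exploits the two scales of $\mathcal U$. Within a pair, radiosensitivities differ by at most $g$, which the dose ratio $\nu$ tolerates. Between pairs they can differ by $G$, so the planner must be able to rescale the pairs independently.

**Lemma 7.** If at most one of $F_1,\dots,F_k$ is satisfiable, then $Z_\lambda(\mu)\ge1$. If none is satisfiable, this holds even without the reserve beamlets.

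*Proof.* In both stages, set $x_0=1$, and set $s_j=1$ if $F_j$ is satisfiable and $s_j=0$ otherwise. Pattern beamlets will be used only in the second stage, and only in blocks of unsatisfiable formulas.

Let $\phi\in\mathcal U$ and $m=\min_v\phi_v\ge1$. Then $\phi/m\in\mathcal U$, and a plan that meets $(1,\mu)$ under $\phi/m$ also meets it under $\phi$. We may therefore assume that $\phi\in[1,1+G]^T$. The adjusted doses of the background, and of a block served by its reserve beamlet, then lie in $[1,\mu]$.

In any other block, define

$$z_i=\min\{1,\ (1+g)/\phi_{v_i}\}\in[1/\bar\rho,\,1].$$

Take a random $\sigma\in\{\pm1\}^I$ with $\mathbb E\,z(\sigma_i)=z_i$ for all $i$, and set $y^2_{e\xi}=\Pr[\sigma|_e=\xi]/(1-\lambda)$. These intensities satisfy (5), by Lemma 6(i). The cumulative physical doses at $u_i$ and $v_i$ are $z_i$ and $\nu z_i$.

The adjusted dose at $v_i$ is $\nu\min\{\phi_{v_i},1+g\}\in[1,\mu]$. At $u_i$ it is at most $1+G\le\mu$. It is also at least 1, because $\phi_{u_i}\ge1$ and $\phi_{v_i}\le\phi_{u_i}+g\le(1+g)\phi_{u_i}$. ∎

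**Lemma 8.** Suppose that $F_j$ is satisfiable and $1\le\kappa<\bar\rho$. There is $\phi^*\in\mathcal U$ such that every $x\in X$ that meets $(t,\kappa\mu)$ under $\phi^*$ satisfies

$$t(\bar\rho-\kappa)\le(\bar\rho-1)\Big(s_j+\frac{2\varepsilon}{1-\lambda}\Big).\tag{6}$$

*Proof.* Work in block $j$. Take $\sigma^*$ from Lemma 6(ii), and let $I^\pm=\{i:\sigma_i^*=\pm1\}$. Summing $\sum_{i\in e}\sigma_i^*=0$ over all tests shows that $|I^+|=|I^-|=|I|/2$. Define

$$\phi^*_w=1+\max\Big\{0,\ G-\min_{i\in I^-}\gamma_{wv_i}\Big\},\qquad w\in T.\tag{7}$$

By the triangle inequality, $\phi^*\in\mathcal U$. It equals $1+G$ at the hot voxels of $I^-$, and 1 at every voxel whose distance from them is at least $R$.

Let $t'\ge t$ be the minimum adjusted dose of $x$ under $\phi^*$. Then $d_{u_i}(x)\ge t'$ for $i\in I^+$, and $d_{v_i}(x)/\nu\le\kappa t'/\bar\rho$ for $i\in I^-$. Hence the linear function

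$$\Phi(x)=\frac2{|I|}\Big(\sum_{i\in I^+}d_{u_i}(x)-\frac1\nu\sum_{i\in I^-}d_{v_i}(x)\Big)$$

is at least $t(1-\kappa/\bar\rho)$.

Only beamlets of block $j$ contribute to $\Phi$. The coefficient of $s_j$ is $\Delta$. Using $z(\xi_i)=1-\Delta/2+\Delta\xi_i/2$, $\sum_{i\in e}\sigma_i^*=0$ and $r|I|=|\mathcal E||e|$, the coefficient of $y_{e\xi}$ is

$$\frac2{r|I|}\sum_{i\in e}\sigma_i^*z(\xi_i)=\frac{\Delta}{|\mathcal E||e|}\sum_{i\in e}\sigma_i^*\xi_i.$$

This is at most $\varepsilon\Delta/|\mathcal E|$ for an unflagged pattern and at most $\Delta/|\mathcal E|$ for a flagged one. By (5), $\Phi(x)\le\Delta(s_j+2\varepsilon/(1-\lambda))$. Comparing the two bounds and multiplying by $\bar\rho$ gives (6). ∎

### 4.3 The Approximation Thresholds

We first consider algorithms that must compete with the optimal two-stage dose.

**Theorem 9.** Suppose that Assumption 4 holds and P ≠ NP. Fix rationals $\eta\in(0,1]$ and $\kappa\ge1$. There is a polynomial-time algorithm that always returns a first-stage plan securing $(\eta Z_\lambda(\mu),\kappa\mu)$ if and only if

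$$\kappa\ge\bar\rho\qquad\text{or}\qquad\eta\le1-\lambda.$$

Moreover, for every $\kappa<\bar\rho$ and $\tau\in(0,1)$, it is NP-hard to distinguish $Z_\lambda(\mu)\ge1$ from $Z_0(\kappa\mu)\le\tau$. Both hardness statements hold for cubic targets with three OAR voxels.

*Proof.* If $\kappa\ge\bar\rho$, solve (3) with $h_v=1+g$ and use its solution in both stages. If $\eta\le1-\lambda$, return $x^1=0$, as in Proposition 5.

Let $\kappa<\bar\rho$. Build the instance for a single formula $F$ without the reserve beamlet and its OAR voxel, and choose $\varepsilon$ so that

$$\frac{2\varepsilon(\bar\rho-1)}{(1-\lambda)(\bar\rho-\kappa)}\le\tau.$$

If $F$ is unsatisfiable, then $Z_\lambda(\mu)\ge1$ by Lemma 7. If $F$ is satisfiable, Lemma 8 shows that every plan with homogeneity at most $\kappa\mu$ under $\phi^*$ has minimum adjusted dose at most $\tau$. This proves the gap statement.

Now suppose also that $\eta>1-\lambda$, and take $\tau$ with $\kappa\mu\tau<\eta-(1-\lambda)$. Let $x^1$ be the output of an algorithm with the stated guarantee. If $F$ is satisfiable, $x^1$ has a completion with homogeneity at most $\kappa\mu$ under $\phi^*$. All adjusted doses of that completion are at most $\kappa\mu\tau$, so the background gives $\lambda x_0^1\le\kappa\mu\tau$. If $F$ is unsatisfiable, the background must receive at least $\eta$ under $\phi\equiv1$, so $\lambda x_0^1\ge\eta-(1-\lambda)$. The value of $x^1_0$ therefore decides whether $F$ is satisfiable. ∎

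The loss in dose of the static model is unbounded on these instances, regardless of complexity assumptions. Without the reserve beamlet, every plan has $d_{v_i}=\nu d_{u_i}$. Choose sites $i\ne i'$ with $d_{u_i}\ge d_{u_{i'}}$, and a scenario equal to $1+G$ at $v_i$ and 1 at $u_{i'}$. A static plan with positive minimum dose then has homogeneity at least $\nu(1+G)=\bar\rho\mu$. Thus $Z_1(\kappa\mu)=0$ for all $\kappa<\bar\rho$, even when $Z_\lambda(\mu)\ge1$.

The proof of Theorem 9 uses the planner's ignorance of which dose is attainable. We next remove that obstacle and show that Proposition 5 is then optimal. We need the following theorem on membership comparability (Beigel et al., 1995; Ogihara, 1995; Agrawal and Arvind, 1996).

> Fix $k\ge1$. Suppose that a polynomial-time algorithm maps every $k$-tuple of formulas to a vector in $\{0,1\}^k$ that differs from the vector indicating which of them are satisfiable. Then P = NP.

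**Theorem 10.** Suppose that Assumption 4 holds and P ≠ NP. Fix rationals $\eta\in(0,1]$ and $\kappa\ge1$. Let the input also include a dose $t$, promised to satisfy $t\le Z_\lambda(\mu)$. There is a polynomial-time algorithm that returns a first-stage plan securing $(\eta t,\kappa\mu)$ if and only if

$$\eta(\bar\rho-\kappa)\le(1-\lambda)(\bar\rho-1).\tag{8}$$

The hardness holds for cubic targets.

*Proof.* Sufficiency follows from Proposition 5, using $x^1=0$ when $\eta\le1-\lambda$. Suppose that (8) fails and that an algorithm exists. Then $\kappa<\bar\rho$, and we can fix $k$ and $\varepsilon$ with

$$\eta(\bar\rho-\kappa)>(\bar\rho-1)\Big(1-\lambda+\frac1k+\frac{2\varepsilon}{1-\lambda}\Big).\tag{9}$$

Given $F_1,\dots,F_k$, build the instance of Section 4.2 and run the algorithm with $t=1$, stopping it at its polynomial time bound. If it returns some $x^1\in X$, let $j$ minimize $s^1_j$. Otherwise let $j=1$. Output the $j$th unit vector.

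Suppose that this vector indicates the satisfiable formulas, so that $F_j$ is the only one. By Lemma 7 the promise holds. The algorithm has therefore returned an $x^1$ with a completion that meets $(\eta,\kappa\mu)$ under the scenario $\phi^*$ of Lemma 8. Its cumulative reserve intensities satisfy $\lambda\sum_ls_l^1\le\sum_ls_l\le1$. By the choice of $j$,

$$s_j=\lambda s_j^1+(1-\lambda)s_j^2\le\frac1k+1-\lambda.\tag{10}$$

Together, (6) and (10) contradict (9). The output thus always differs from the satisfiability vector, and P = NP follows. ∎

At full dose, condition (8) reads $\kappa\ge1+\lambda(\bar\rho-1)$. This threshold does not depend on having beamlets of arbitrary shape. Call an instance a *three-beam instance* if each beamlet is a line parallel to a coordinate axis, and its column of $D$ is the indicator vector of that line.

**Proposition 11.** Suppose that Assumption 4 holds, $\lambda\le1/2$ and $\mu\le4/3$. For $\eta=1$, the equivalence in Theorem 10 remains true for three-beam instances whose target need not be connected.

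The proof is given in Appendix A.2.

## 5 Conclusions and Future Work

For a given spatially bound set, the largest possible worst-case benefit of further imaging is an explicit factor in the homogeneity limit. It can be computed before any adaptive model is solved. Under Assumption 4, no efficient algorithm improves on this factor while retaining more than a share $1-\lambda$ of the optimal dose, unless P = NP. Prior knowledge of an attainable dose permits exactly the tradeoff (8).

These results concern worst-case guarantees, and replanning may still improve the outcome in favorable scenarios. Theorem 3(i) uses only that $X$ is compact, convex and contains the origin. It therefore covers the convex relaxation of dose-volume constraints used by Goldberg et al. (2024), but not the exact constraints. It remains open whether the hardness persists when the target is solid and the beamlets are also straight lines, and how the thresholds change when each stage must be homogeneous on its own.

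## Appendix A: Proofs

### A.1 Proof of Lemma 6

We use the following regular form of Label Cover (Arora et al., 1998; Raz, 1998; Feige, 1998). For fixed $\varepsilon$, a formula $F$ can be mapped in polynomial time to a biregular bipartite graph with a map $\pi_{eq}$ from left labels to right labels on each edge $(e,q)$. The degrees and the numbers of labels are bounded in terms of $\varepsilon$. A labeling satisfies $(e,q)$ if $\pi_{eq}$ sends the label of $e$ to the label of $q$. If $F$ is satisfiable, some labeling satisfies all edges. Otherwise, no labeling satisfies more than a fraction $\varepsilon^3$ of them.

Identify the right labels with distinct nonzero vectors of $\mathbb F_2^p$, for a constant $p$. The sites are the pairs $(q,\zeta)$, where $q$ is a right vertex and $\zeta\in\mathbb F_2^p$. Each left vertex $e$, with neighborhood $N(e)$, defines the test $N(e)\times\mathbb F_2^p$. For a pattern $\xi$ of this test, let

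$$\hat\xi_q(\beta)=2^{-p}\sum_{\zeta}\xi_{(q,\zeta)}(-1)^{\langle\beta,\zeta\rangle}.$$

Flag $\xi$ if, for some left label $\alpha$, the average of $\hat\xi_q(\pi_{eq}(\alpha))$ over $q\in N(e)$ exceeds $\varepsilon$.

*Part (i):* Suppose that $\sigma|_e$ is flagged for more than $\varepsilon|\mathcal E|$ tests. Give each such $e$ a label $\alpha$ that witnesses the flag, and label the other left vertices arbitrarily. By Parseval's identity, $\sum_\beta\hat\sigma_q(\beta)^2=1$. Label $q$ by $\beta$ with probability $\hat\sigma_q(\beta)^2$, using an arbitrary label if $\beta$ is not one. By the Cauchy–Schwarz inequality, the expected fraction of satisfied edges at each flagged $e$ exceeds $\varepsilon^2$. Some labeling therefore satisfies more than a fraction $\varepsilon^3$ of all edges, so $F$ is satisfiable.

*Part (ii):* Let $(\alpha_e),(\beta_q)$ satisfy all edges, and set $\sigma^*_{(q,\zeta)}=(-1)^{\langle\beta_q,\zeta\rangle}$. Since $\beta_q\ne0$, this vector sums to zero on each test. The average of $\sigma_i^*\xi_i$ over a test $e$ equals the average of $\hat\xi_q(\pi_{eq}(\alpha_e))$ over $N(e)$. This is at most $\varepsilon$ when $\xi$ is unflagged. ∎

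### A.2 Proof of Proposition 11

Only hardness needs proof. We simulate the instance of Section 4.2, without its background, by axis-parallel lines. Encoding a linear system in a three-dimensional array follows the spirit of De Loera and Onn (2006).

*Step 1: Short equations.* For $x\in X$ and each site $i$, put $c_i=d_{u_i}(x)/3$ and $c_i'=(d_{v_i}(x)-c_i)/2$. Let $Q$ be the polytope of all resulting vectors $(s,(1-\lambda)y,c,c')$ whose coordinates lie in $[0,1]$.

Both stage plans from Lemma 7 give points of $Q$. In a block served by its reserve beamlet, $c_i=1/3$ and $1/3\le c_i'\le1/2$. In any other block these coordinates vanish in the first stage, and in the second stage

$$0\le c_i\le\frac{1}{3(1-\lambda)}\le1,\qquad0\le c_i'\le\frac{\nu-1/3}{2(1-\lambda)}\le1.$$

We express $Q$ as a coordinate projection of a polynomial-size system $\Sigma$ over variables in $[0,1]$, in which each equation sets a sum of at most three variables equal to 1. Repeated variables are allowed.

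To do so, write each inequality of $Q$ with nonnegative integer coefficients and a positive constant on each side. Represent constants using a variable fixed to 1. Expand the coefficients in binary and divide by a large power of two, so that each side is a sum of terms $2^{-l}f$, with $f$ a variable, whose total cannot exceed 1. Add a slack variable, and introduce variables for successive halves and for partial sums. Apart from the equation fixing the constant, only relations $f+f'=f''$ and $f=f''$ remain. The first is equivalent to $f+f'+\bar f=1$ and $f''+\bar f=1$ with a new variable $\bar f$, and the second is handled in the same way.

*Step 2: Terminals.* A *fresh* coordinate is a multiple of $R+1$ that has not yet been used. Place each of the following terminals at three fresh coordinates. Every line introduced is a beamlet, and every OAR voxel has bound 1.

- Each variable of $\Sigma$ has an OAR voxel with one line through it, called its *master line*.
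- Each equation of $\Sigma$ has two terminals, one target voxel and one OAR voxel. Through each passes one line per term, and that line is assigned to the term's variable.
- Each site has a terminal consisting of the target voxels $u_i$ and $v_i=u_i+(1,0,0)$. The three lines through $u_i$ are assigned to $c_i$, and the other two lines through $v_i$ are assigned to $c_i'$.

*Step 3: Connections.* Join each assigned line $L$ to the master line of its variable by two paths. Each path runs from the master's voxel to a terminal voxel on $L$. It has seven axis-parallel segments, with consecutive segments perpendicular, the first along the master line and the last along $L$.

The first three segments replace the three coordinates by fresh ones. The fourth replaces one coordinate by another fresh one. The last three replace the coordinates by those of the destination. Extend the five inner segments to new lines. Make the six corners alternately target and OAR voxels, starting with a target voxel on one path and with an OAR voxel on the other. Voxels that are neither terminals nor corners are unconstrained.

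No line meets an unintended terminal or corner:

- An inner line has a fixed coordinate that is fresh for its own path, so it can meet only corners of that path. Along the path no coordinate returns to an earlier value, and consecutive segments are perpendicular. Hence the line contains only the two ends of its own segment.
- Both fixed coordinates of a terminal's line belong to that terminal. Among the corners of a path, only the first and the last share two coordinates with a terminal, and those two coordinates identify the intended line.

Fresh coordinates also ensure that distinct site pairs are at distance at least $R$, and that every other target voxel is at distance at least $R$ from all site pairs.

*Step 4: Correctness.* Given a solution of $\Sigma$, give each master or assigned line the value $f$ of its variable. Along each path, give the inner lines the values $1-f,f,1-f,f,1-f$. All OAR bounds hold. Each site pair receives its intended doses $3c_i$ and $c_i+2c_i'$, and every other target voxel receives exactly 1, as the background did. Applying this to both stage plans shows that $Z_\lambda(\mu)\ge1$ whenever at most one formula is satisfiable.

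Conversely, let $F_j$ be satisfiable, and let a cumulative plan meet $(1,\kappa\mu)$ under the scenario (7). This scenario equals 1 at all target voxels outside the site pairs, so each of them has physical dose at least 1. Let $f_1,\dots,f_7$ be the cumulative intensities along a path that starts with a target corner. Then $f_1+f_2\ge1\ge f_2+f_3$, and continuing gives $f_1\ge f_3\ge f_5\ge f_7$. The other path gives $f_1\le f_7$. Thus every assigned line has the same cumulative intensity as its master line.

The two terminals of each equation now force that equation to hold. The cumulative master intensities therefore solve $\Sigma$, and the doses at the site pairs come from a point of the original set $X$. The proof of Lemma 8 applies to these doses and gives (6) with $t=1$.

Finally, read $s_l^1$ and $s_l^2$ from the master lines. They lie in $[0,1]$, and the cumulative values satisfy $\sum_ls_l\le1$. These facts suffice for (10), so the proof of Theorem 10 applies with $\eta=1$. ∎
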